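# Tight Rates for Escaping Saddles under Correlated Negative Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast stochastic gradient descent reaches a second-order stationary point when its stochastic gradients are only known to be bounded and to have second moment at least $\gamma$ along the direction of most negative curvature. Under this condition of Daneshmand et al. (2018), we prove that SGD with a periodic step size finds an $(\epsilon,\sqrt{\rho\epsilon})$-second-order stationary point in $\tilde O(\gamma^{-7/4}\epsilon^{-7/2})$ steps, in any dimension and without added noise. The best earlier bound we know of is $\tilde O(\gamma^{-4}\epsilon^{-5})$. Both exponents are optimal: every predetermined step-size sequence needs $\Omega(\gamma^{-7/4}\epsilon^{-7/2})$ steps, and a constant step size needs $\Omega(\gamma^{-2}\epsilon^{-7/2})$. For gradient descent perturbed by stochastic gradients we obtain the tight rate $\tilde\Theta(\gamma^{-1}\epsilon^{-2})$.

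## 1 Introduction

We consider the minimization of a smooth non-convex function $f:\mathbb R^d\to\mathbb R$ by stochastic gradient descent (SGD),

$$w_{t+1}=w_t-\eta_t\,g_{z_t}(w_t),\qquad \mathbb E_z[g_z(w)]=\nabla f(w),\tag{1}$$

with i.i.d. samples $z_t$. The main example is the gradient $g_z=\nabla f_z$ of a sample loss, but we allow any measurable oracle. The goal is an $(\epsilon_g,\epsilon_h)$-second-order stationary point, that is, a point with

$$\|\nabla f(w)\|\le\epsilon_g\quad\text{and}\quad\nabla^2f(w)\succeq-\epsilon_hI.\tag{2}$$

**Noise along negative curvature.** The fastest known guarantees for (2) need noise that is spread over all directions. Daneshmand, Kohler, Lucchi and Hofmann (2018) showed that one direction suffices.

**Assumption 1 (Correlated Negative Curvature, CNC).** For every $w$, the smallest eigenvalue of $\nabla^2f(w)$ has a unit eigenvector $v_w$ with $\mathbb E_z\langle v_w,g_z(w)\rangle^2\ge\gamma$.

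They proved dimension-free rates for SGD with periodically enlarged steps (CNC-SGD) and for gradient descent with occasional stochastic steps (CNC-PGD). They asked whether the latter rate is optimal and whether faster rates require isotropic noise. They also expected that the dependence on $\gamma$ could be improved. This dependence matters: noise that is uniform on the unit sphere has $\gamma=1/d$, and their bound for half-spaces gives $\gamma$ of order $\epsilon_h^2$.

| Method | Noise condition | Iterations |
|---|---|---|
| PGD (Jin et al., 2017) | injected, isotropic | $\epsilon^{-2}\operatorname{polylog}d$ |
| CNC-PGD (Daneshmand et al., 2018) | CNC | $\gamma^{-2}\epsilon^{-5/2}$ |
| **CNC-PGD (Theorems 1, 3)** | CNC | $\gamma^{-1}\epsilon^{-2}$, **tight** |
| SGD (Fang et al., 2019) | dispersive, smooth samples | $\epsilon^{-7/2}\operatorname{polylog}d$ |
| CNC-SGD (Daneshmand et al., 2018) | CNC | $\gamma^{-4}\epsilon^{-10}$ |
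| SGD (Staib et al., 2019) | CNC-type | $\gamma^{-4}\epsilon^{-5}$ |
| **SGD (Theorems 2, 3)** | CNC | $\gamma^{-7/4}\epsilon^{-7/2}$, **tight** |

*Table 1: Cost of an $(\epsilon,\sqrt{\rho\epsilon})$-second-order stationary point, up to logarithms. Here $\rho$ is the Lipschitz constant of the Hessian.*

**Contributions.** Let $\ell$ bound the norm of the stochastic gradients. We show that both methods are governed by the single accuracy

$$\epsilon_*:=\min\Big\{\epsilon_g,\ \frac{\sqrt\gamma\,\epsilon_h^2}{\ell\rho}\Big\}.\tag{3}$$

First, CNC-PGD with new parameters needs $\tilde O(\epsilon_*^{-2})$ steps. Second, SGD with a step size that repeatedly decays and grows geometrically needs $\tilde O(\epsilon_*^{-7/2})$ steps. Neither result adds an assumption to those of Daneshmand et al. Third, we prove matching lower bounds when the second term in (3) is the smaller one, which is always so for $\epsilon_h=\sqrt{\rho\epsilon_g}$.

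Thus CNC gives the same exponents of $\epsilon$ as isotropic noise, but at an unavoidable polynomial price in $1/\gamma$. A constant step size cannot attain the optimal price.

## 2 Background & Related work

**Escaping with well-spread noise.** Ge et al. (2015) gave the first polynomial bound, using a Taylor model with a frozen Hessian. Jin et al. (2017) introduced the comparison of two coupled trajectories. Jin et al. (2018) formulated the "improve or localize" principle. Fang et al. (2019) reached $\tilde O(\epsilon^{-7/2})$ by charging a function decrease to each exit from a small ball. Their result concerns an average of iterates and assumes Lipschitz sample gradients and anti-concentration in every direction. We use all four ideas.

**Escaping under CNC.** Staib et al. (2019) extended the CNC analysis to preconditioned SGD. Table 1 lists their rate for the identity preconditioner. They assume a lower bound on the second-moment matrix and note that it can be read along escape directions only. Related conditions were used for constant steps (Vlaski & Sayed, 2019), momentum (Wang et al., 2020) and variance reduction (Liang et al., 2021). Qiu et al. (2026) prove asymptotic avoidance from a random initialization without an excitation condition. Like them, we use the classical Lyapunov–Perron device of solving unstable directions backwards in time.

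**Lower bounds.** Arjevani et al. (2020) prove an $\Omega(\epsilon^{-7/2})$ bound for first-order stationarity with zero-respecting algorithms and bounded variance. It does not involve CNC. Drori & Shamir (2020) prove first-order lower bounds specific to SGD. From them we borrow the ideas of tailoring the instance to the step sizes and of using a new coordinate at each step. Our cutoffs on tail norms resemble those of Arjevani et al. (2023). We know of no earlier lower bound in terms of $\gamma$.

**Step-size schedules.** Cyclic schedules are common in practice (Smith, 2017). Ge et al. (2019) showed that geometric decay controls the last iterate in least squares, which motivates the first half of our cycle.

## 3 GD with Stochastic Gradient Perturbations

**Assumption 2 (Smoothness).** The function $f\in C^2$ has an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian. Moreover $\|g_z(w)\|\le\ell$ for all $z,w$, and $f(w_0)-\inf f\le\Delta$.

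This forces $\|\nabla^2f\|\le2\sqrt{\ell\rho}$ (Appendix A), so we take $L\le2\sqrt{\ell\rho}$. Throughout, $\delta\in(0,1/2]$, $\epsilon_g\le\ell$ and $\epsilon_h\le\min\{L,\sqrt{\ell\rho},(\rho^2\Delta)^{1/3}\}$.

**Units.** Replacing $f(w)$ by $f(aw)/(a\ell)$ with $a=\sqrt{\ell/\rho}$ makes $\ell=\rho=1$. It multiplies step sizes by $\sqrt{\ell\rho}$ and maps

$$(\gamma,\epsilon_g,\epsilon_h,L,\Delta)\mapsto\Big(\frac{\gamma}{\ell^2},\frac{\epsilon_g}{\ell},\frac{\epsilon_h}{\sqrt{\ell\rho}},\frac{L}{\sqrt{\ell\rho}},\frac{\Delta\sqrt\rho}{\ell^{3/2}}\Big).$$

Theorems are stated in the original units. **Parameters, lemmas and proofs use $\ell=\rho=1$.** In these units let $\iota=C_0\log(2/(\delta\epsilon_*))$, where $C_0$ is a large absolute constant.

> **Algorithm 1: CNC-PGD** (Daneshmand et al., 2018)
>
> For $t=0,\dots,T-1$:
> - If $\|\nabla f(w_t)\|^2\le g_{\rm thres}$ and none of the previous $n$ steps was stochastic, set $w_{t+1}=w_t-r\,g_{z_t}(w_t)$.
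> - Otherwise set $w_{t+1}=w_t-\eta\nabla f(w_t)$.
>
> Return a uniformly random element of $w_0,\dots,w_{T-1}$.

**Parameters.**

| $\eta$ | $n$ | $g_{\rm thres}$ | $r$ | $T$ |
|---|---|---|---|---|
| $1/L$ | $\lceil\iota L/\epsilon_h\rceil$ | $\epsilon_*^2/(16\iota^4)$ | $\delta g_{\rm thres}/(4\iota)$ | $\lceil C_0L\Delta/(\delta g_{\rm thres})\rceil$ |

### 3.1 PGD Convergence Result

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 returns a point satisfying (2) with probability at least $1-\delta$ after*

$$T=O\Big(\frac{L\Delta}{\delta\,\epsilon_*^2}\log^4\frac{2\ell}{\delta\epsilon_*}\Big)\quad\text{steps.}$$

### 3.2 Proof sketch of Theorem 1

An *episode* consists of a stochastic step from a point $\tilde w$ and the next $n$ gradient steps. We take $r$ so small that the stochastic steps barely change $f$. Comparing two independent episodes shows that the iterate must move nevertheless.

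**Lemma 1.** *Let $X$ be the largest distance from $\tilde w$ reached in an episode. If $\lambda_{\min}(\nabla^2f(\tilde w))\le-\epsilon_h/2$, then $\mathbb E[X^2\mid\tilde w]\ge\gamma/(50(n\eta)^2)$.*

Gradient descent cannot move without decreasing $f$, so such episodes are few. Appendix B has the details.

## 4 SGD with Cool-down and Warm-up

Our second method is the plain update (1) with a fixed periodic schedule. Let $\tau_j=(1+\alpha)^j$.

> **Algorithm 2: Cyclic SGD**
>
> Repeat $K$ times:
> 1. *Cool-down.* Take $N$ SGD steps of sizes $\alpha\tau_{N-1},\dots,\alpha\tau_0$.
> 2. Mark the current iterate as a checkpoint.
> 3. *Warm-up.* Take $N$ SGD steps of sizes $\alpha\tau_0,\dots,\alpha\tau_{N-1}$.
>
> Return a uniformly random checkpoint.

**Parameters.**

| $\nu$ | $\alpha$ | $N$ | $\mathcal E$ | $K$ |
|---|---|---|---|---|
| $\sqrt\delta\,\epsilon_*/\iota^9$ | $\delta\nu^2/\iota^3$ | $\min\{j:\tau_j\ge\nu^{-1/2}\}$ | $\iota^2\alpha\tau_N$ | $\lceil\Delta/\mathcal E\rceil$ |

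### 4.1 SGD Convergence Result

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 2 returns a point satisfying (2) with probability at least $1-\delta$ after*

$$T=\tilde O\Big(\frac{\Delta\,\ell^2\sqrt\rho}{\delta^{15/4}\,\epsilon_*^{7/2}}\Big)\quad\text{steps,}$$

*where $\tilde O$ hides an absolute constant and a fixed power of $\log(2\ell/(\delta\epsilon_*))$.*

**Remark.** For the target $(\epsilon,\sqrt\rho\,\epsilon)$ of Daneshmand et al., this replaces $\delta^{-4}\gamma^{-4}\epsilon^{-10}$ by $\delta^{-15/4}\gamma^{-7/4}\epsilon^{-7}$. We have not optimized the logarithms or the dependence on $\delta$.

### 4.2 Proof sketch of Theorem 2

Within one cycle, label the iterates $w_{-N},\dots,w_N$, so that $w_0$ is the checkpoint. Define

$$s_{ij}=\sum_{i\le t<j}\eta_t,\qquad \mathcal A=\max_{-N\le i<j\le N}\frac{\|w_j-w_i\|^2}{s_{ij}}.$$

Let $\mathcal G$ be the concentration event of Appendix C.1. It has probability at least $1-e^{-\iota/2}$.

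**Movement decreases the objective.**

**Lemma 2.** *On $\mathcal G$, $f(w_N)-f(w_{-N})\le-\mathcal A/8+57\mathcal E$.*

**Large gradient regime.**

**Lemma 3.** *On $\mathcal G$, if $\|\nabla f(w_0)\|>\iota\nu$ then $\mathcal A>\nu^{3/2}$.*

**Small gradient and negative curvature regime.**

**Lemma 4.** *If $\|\nabla f(w_0)\|\le\iota\nu$ and $\lambda_{\min}(\nabla^2f(w_0))\le-\epsilon_h$, then the conditional expectation of $\mathcal A$ given the history up to $w_0$ is at least $\nu^{3/2}$.*

Lemma 4 is the main step. The noise variance may depend arbitrarily on the position, and we obtain an escape probability of only about $\sqrt\gamma$ per cycle. We compensate by showing that an escape makes $\mathcal A$ about $1/\sqrt\gamma$ times larger than $\nu^{3/2}$.

**Joint analysis.** By Lemma 2, the average of $\mathbb E\mathcal A$ over the cycles is $O(\mathcal E)$, which is much smaller than $\delta\nu^{3/2}$. Both regimes are therefore rare.

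## 5 Lower Bounds under Correlated Negative Curvature

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds. Let $\gamma\le c\ell^2$, let $\epsilon_h$ be small enough in terms of $L,\rho,\ell,\Delta$ only, and put $\epsilon_*=\sqrt\gamma\,\epsilon_h^2/(\ell\rho)$. Consider one of these methods and horizons:*

- *(a) SGD with any positive step sizes fixed in advance, and $T\le c\,\Delta\ell^2\sqrt\rho\,\epsilon_*^{-7/2}$.*
- *(b) SGD with any constant step size, and $T\le c\,(\ell^2/\gamma)^{1/4}\Delta\ell^2\sqrt\rho\,\epsilon_*^{-7/2}$.*
- *(c) Algorithm 1 with any $n$, any $g_{\rm thres}$ and any $\eta,r\in(0,1/L]$, and $T\le c\,L\Delta\,\epsilon_*^{-2}$.*

*Then there are a function, an oracle and a starting point satisfying Assumptions 1 and 2 for which $\lambda_{\min}(\nabla^2f(w_t))<-\epsilon_h$ for every $t<T$ and every realization of the samples.*

**Proof sketch.** Let $\lambda\approx\epsilon_h$ and $\theta\approx\sqrt\gamma$. The noise of each step enters a new plane that contains a direction of curvature $-\lambda$. A coupling term tilts the bottom eigenvector by an angle $\theta$, and this tilt supplies the CNC condition. The coupling switches off once the iterate has moved a distance of order $\theta\lambda$. If this happens before the step sizes add up to $O(1/\lambda)$, a suitable noise direction correlates with the eigenvector and yet leaves no unstable component behind.

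It remains to keep the iterate moving. When the steps are large, noise does this for free. When they are small, we place the iterate on a ramp of slope $\beta=\theta\lambda^2\approx\epsilon_*$. A ramp uses about $\beta^{3/2}$ of the budget $\Delta$, and the schedule can force this expense only once per $\beta^{-2}$ steps. This gives $T\gtrsim\Delta\beta^{-7/2}$. Appendix D has the construction.

**Remark.** The instance depends on the step sizes and has dimension $O(T)$. Its oracle satisfies CNC at every point, but is not required to be a gradient field. If CNC is required only at the iterates, the oracle can be taken to be $\nabla f_z$ for smooth losses $f_z$ (Appendix D.5).

## 6 Learning Half-spaces

Let $f(w)=\mathbb E\,\varphi(w^\top z)$ satisfy Assumption 2, with $\|z\|\le1$ and $|\varphi''|\le c_\varphi|\varphi'|$. Lemma 4 of Daneshmand et al. (2018) states that $\mathbb E\langle v,\nabla f_z(w)\rangle^2\ge(\lambda/c_\varphi)^2$ for every unit eigenvector $v$ of $\nabla^2 f(w)$ with eigenvalue $\lambda<0$.

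Our upper bounds use CNC only where $\lambda_{\min}\le-\epsilon_h/2$. They therefore apply with $\gamma=\epsilon_h^2/(4c_\varphi^2)$, and give

$$\tilde O(\epsilon_g^{-2}+\epsilon_h^{-6})\ \text{ for Algorithm 1},\qquad \tilde O(\epsilon_g^{-7/2}+\epsilon_h^{-21/2})\ \text{ for Algorithm 2}.$$

With the same $\gamma$, the earlier bounds scale as $\epsilon_h^{-9}$ and $\epsilon_h^{-18}$.

## 7 Conclusion

Under CNC, the cost of an $(\epsilon,\sqrt{\rho\epsilon})$-second-order stationary point is $\tilde\Theta(\gamma^{-7/4}\epsilon^{-7/2})$ for SGD with the best predetermined schedule, and $\tilde\Theta(\gamma^{-1}\epsilon^{-2})$ for CNC-PGD. Varying the step size gains a polynomial factor in $1/\gamma$ over every constant step size. Our lower bounds do not cover adaptive step sizes, momentum or preconditioning, and we leave these open.

# Appendix

## A Preliminaries

**Constants.** The letters $C,c$ denote absolute constants that do not depend on $C_0$. Inequalities involving $\iota$ are asserted for $C_0$ large enough. As $C_0\to\infty$, the ratio $\log(1/\alpha)/\iota$ tends to zero uniformly in the problem parameters. So $\alpha N/\iota$ is as small as we wish, and $e^{-\iota/4}$ is below any fixed power of $\alpha$. Note that $\gamma\le1$, $\epsilon_*\le\epsilon_h^2\le1$ and $\Delta\ge\epsilon_*^{3/2}$.

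**Taylor bounds.** The second-order expansion of $f(w+x)$ has error at most $\|x\|^3/6$, and

$$\|\nabla f(w+x)-\nabla f(w)-\nabla^2f(w)x\|\le\|x\|^2/2.$$

Since $\|\nabla f\|\le1$, taking $\|x\|=2$ gives $\|\nabla^2f\|\le2$.

**Concentration.** Martingale differences in a Hilbert space with $\|d_t\|\le c_t$ satisfy $\Pr(\|\sum d_t\|\ge x)\le2\exp(-x^2/(2\sum c_t^2))$ (Pinelis, 1994, Theorem 3.5). The noise $\xi_t=g_{z_t}(w_t)-\nabla f(w_t)$ has norm at most 2. So if the matrices $W_t$ are known at time $i$, then with conditional probability at least $1-2e^{-\iota}$,

$$\Big\|\sum_{t\ge i}W_t\xi_t\Big\|\le3\Big(\iota\sum_t\|W_t\|^2\Big)^{1/2}.\tag{4}$$

## B PGD analysis

In this appendix $\tau=n\eta\in[\iota/\epsilon_h,2\iota/\epsilon_h]$. The parameters satisfy

$$g_{\rm thres}\le\min\{\epsilon_g^2,\ \gamma/\tau^4,\ \gamma/2\},\qquad Tr\le\Delta.$$

**Proof of Lemma 1.** Let $H=\nabla^2f(\tilde w)$, $v=v_{\tilde w}$ and $\kappa=\|I-\eta H\|=1-\eta\lambda_{\min}(H)$. Then $\kappa^n\ge e^{\iota/4}\ge2/r$.

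Run two episodes from $\tilde w$ with independent stochastic gradients $g,g'$, and let $Y=\max\{X,X'\}$. The difference of the trajectories obeys

$$d_0=-r(g-g'),\qquad d_{k+1}=(I-\eta H-\eta E_k)d_k,\qquad\|E_k\|\le Y.$$

Expanding the product gives

$$\|d_n-(I-\eta H)^nd_0\|\le2r\big((\kappa+\eta Y)^n-\kappa^n\big)\le2r\kappa^n(e^{\tau Y}-1).$$

Put $a=|\langle v,g-g'\rangle|\le2$. If $\tau Y\le1$, then $2Y\ge\|d_n\|\ge r\kappa^n(a-4\tau Y)$, so $a\le5\tau Y$. The last inequality also holds if $\tau Y>1$. Therefore

$$50\tau^2\,\mathbb EX^2\ge25\tau^2\,\mathbb EY^2\ge\mathbb Ea^2\ge2(\gamma-g_{\rm thres})\ge\gamma.\qquad\square$$

**Proof of Theorem 1.** For the analysis, let the last episode finish. A stochastic step raises $f$ by at most $r$. A gradient step lowers it by at least $\frac\eta2\|\nabla f(w_t)\|^2$. Summing over the gradient steps gives

$$\eta\sum\|\nabla f(w_t)\|^2\le2(\Delta+Tr)\le4\Delta.$$

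Hence at most $4L\Delta/g_{\rm thres}$ iterates have $\|\nabla f\|^2>g_{\rm thres}$. Every other iterate belongs to an episode. By Cauchy–Schwarz within each episode,

$$\sum_{\rm episodes}X^2\le2Tr^2+8\tau\Delta\le10\tau\Delta.$$

Call an episode bad if it contains an iterate with $\lambda_{\min}<-\epsilon_h$. We claim that

$$\mathbb E[X^2\mid\tilde w]\ge\frac{\gamma}{50\tau^2}\Pr(\text{bad}\mid\tilde w).$$

If $\lambda_{\min}(\nabla^2f(\tilde w))\le-\epsilon_h/2$, this follows from Lemma 1. Otherwise a bad episode has $X\ge\epsilon_h/2\ge1/\tau$.

So the expected number of bad episodes is at most $500\tau^3\Delta/\gamma$. Each has $n+1\le2L\tau$ steps. The expected number of iterates violating (2) is thus at most $1004L\Delta/g_{\rm thres}\le\delta T$. $\square$

## C SGD analysis

### C.1 Notation

In this appendix $\tau=\tau_N\in[\nu^{-1/2},2\nu^{-1/2}]$. For $j\ge0$,

$$\eta_j=\eta_{-j-1}=\alpha\tau_j,\qquad s_{0j}=s_{-j,0}=\tau_j-1,\qquad \frac{\delta\nu^{3/2}}{\iota}\le\mathcal E\le\frac{2\delta\nu^{3/2}}{\iota}.$$

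All step sizes lie in $[\alpha,\alpha\tau]$, and $\alpha\tau\le1/4$.

Given an anchor iterate $\bar w$, put $b=\nabla f(\bar w)$, $H=\nabla^2f(\bar w)$ and $x_t=w_t-\bar w$. Then

$$x_{t+1}=(I-\eta_tH)x_t-\eta_t(b+\zeta_t),\qquad\zeta_t=\xi_t+e_t,\qquad\|e_t\|\le\|x_t\|^2/2.$$

Let $\Pi_{ij}=\prod_{i\le t<j}(I-\eta_tH)$ and $A_{ij}=\sum_{i\le t<j}\eta_t\Pi_{t+1,j}$. These matrices commute and are positive definite for $i<j$. They satisfy $HA_{ij}=I-\Pi_{ij}$ and

$$x_j=\Pi_{ij}x_i-A_{ij}b-\sum_{i\le t<j}\eta_t\Pi_{t+1,j}\zeta_t.\tag{5}$$

On the eigenspace of an eigenvalue $h$ of $H$ they are scalars, and $\Pi_{t+1,j}$ is monotone in $t$. Hence, for $i\le t<j$,

$$A_{ij}\le s_{ij}\max\{1,\Pi_{ij}\},\qquad \frac{\Pi_{t+1,j}}{A_{ij}}\le\begin{cases}1/s_{tj},&h\ge0,\\ 1/s_{i,t+1},&h<0.\end{cases}\tag{6}$$

If $s_{ij}\ge1/2$, we also have

$$A_{ij}\ge\tfrac14\max\{1,\Pi_{ij}\}\ge\tfrac14\Pi_{t+1,j}.\tag{7}$$

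For $\Pi_{ij}\in[1/2,2]$ this follows from $A_{ij}\ge s_{ij}\min\{1,\Pi_{ij}\}$. Otherwise it follows from $A_{ij}=|1-\Pi_{ij}|/|h|$ and $|h|\le2$.

Below we apply (4) to at most $CN^3$ sums per cycle. In each sum the weights are determined by an anchor that precedes the noise terms. Let $\mathcal G$ be the event that (4) holds for all of these sums. Let $\mathcal G_+$ be the event that it holds for those anchored at $w_0$. Then $\Pr(\mathcal G^c)\le e^{-\iota/2}$, and the same bound holds for $\mathcal G_+^c$ conditionally on the history up to $w_0$.

### C.2 Proof of Lemma 2

Fix $i<j$ and anchor at $w_i$. Write $s,A,\Pi$ for $s_{ij},A_{ij},\Pi_{ij}$. Let $x=x_j$, $X=\max_{i\le t\le j}\|x_t\|$ and $u=\sum_t\eta_t\Pi_{t+1,j}\zeta_t$. By (5), $b=-A^{-1}(x+u)$. By (6),

$$B:=A^{-1}-H/2=\tfrac12A^{-1}(I+\Pi)\succeq I/(2s).$$

Young's inequality now gives

$$\langle b,x\rangle+\tfrac12x^\top Hx=-x^\top Bx-\langle x,A^{-1}u\rangle\le-\frac{\|x\|^2}{4s}+\Big\|\sum_tW_t\zeta_t\Big\|^2,$$

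where $W_t=\eta_t\Pi_{t+1,j}(A(I+\Pi))^{-1/2}$.

Since $\Pi_{t+1,j}\preceq I+\Pi$, (6) gives $\|W_t\|^2\le\eta_t^2\max\{1/s_{tj},1/s_{i,t+1}\}$. Comparison with integrals yields

$$\sum\|W_t\|\le4\sqrt s,\qquad\sum\|W_t\|^2\le2\alpha\tau\big(1+\log(2\tau/\alpha)\big)\le\iota\alpha\tau.$$

On $\mathcal G$ we obtain

$$f(w_j)-f(w_i)\le-\frac{\|x\|^2}{4s}+18\mathcal E+8sX^4+\frac{X^3}6.\tag{8}$$

Let $R=18\sqrt{\tau\mathcal E}$. Every step has length at most $R$, and $\tau R\le72/\sqrt\iota$. Suppose $X\le2R$. Since $s\le2\tau$, the last two terms of (8) are at most $C((\tau R)^2+\tau R)\mathcal E\le\mathcal E$. If also $\|x\|\ge R$, then $\|x\|^2/(8s)\ge19\mathcal E$, so the right side of (8) is at most $-\|x\|^2/(8s)$.

Now cut an arbitrary interval $[i,j]$ into pieces. A piece ends when the iterate is first at distance at least $R$ from the start of the piece, or at $j$. Every piece has $X\le2R$, and all but the last have $\|x\|\ge R$. Summing over pieces and using Cauchy–Schwarz gives

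$$f(w_j)-f(w_i)\le-\frac{\|w_j-w_i\|^2}{8s_{ij}}+19\mathcal E.$$

Apply this to the interval attaining $\mathcal A$ and to the two remaining parts of the cycle. $\square$

### C.3 Proof of Lemma 3

Suppose $\mathcal A\le\nu^{3/2}$. The iterates of the cycle then have diameter at most $\sqrt{2\tau\mathcal A}\le2\sqrt\nu$. Anchor at $w_{-N}$, so that $\|e_t\|\le2\nu$.

Put $p=b+Hx_0=\nabla f(w_0)-e_0$ and $y_t=w_t-w_0$. Identity (5) holds with $(y,p)$ in place of $(x,b)$. Let $P_+$ and $P_-$ project onto the nonnegative and negative eigenspaces of $H$. We use the cool-down for $P_+$ and the warm-up for $P_-$:

$$P_+p=P_+A_{-N,0}^{-1}\Big(\Pi_{-N,0}\,y_{-N}-\sum_{t<0}\eta_t\Pi_{t+1,0}\zeta_t\Big),$$

$$P_-p=-P_-A_{0N}^{-1}\Big(y_N+\sum_{t\ge0}\eta_t\Pi_{t+1,N}\zeta_t\Big).$$

By (6), the terms containing $y_{\pm N}$ each have norm at most $2\sqrt\nu/(\tau-1)\le4\nu$. By (6) and (7), the coefficient of $\zeta_t$ for $t\in\{j,-j-1\}$ has norm at most

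$$\alpha\tau_j\min\{4,(\tau_{j+1}-1)^{-1}\}\le5\alpha.$$

Hence on $\mathcal G$,

$$\|\nabla f(w_0)\|\le10\nu+15\alpha\sqrt{2N\iota}+20\alpha N\nu\le\iota\nu.\qquad\square$$

### C.4 Proof of Lemma 4

Condition on the history up to $w_0$ and anchor there. Let $\lambda=-\lambda_{\min}(H)\in[\epsilon_h,2]$ and $X_m=\max_{0\le t\le m}\|x_t\|$. We will use

$$\|b\|\le\iota\nu,\qquad\nu\le\iota^{-9}\sqrt{\delta\gamma}\,\lambda^2,\qquad\sqrt{\iota\alpha}\le\nu/\iota,\qquad\sum_{0\le j<n}\eta_j^2\le\alpha\tau_n^2.\tag{9}$$

**Part 1: A path that stays close later was much closer earlier.** We claim that on $\mathcal G_+$,

$$X_m\le C\tau_n(\iota\nu+X_n^2)\qquad\text{whenever }n\le N\text{ and }\tau_n\ge3\iota\tau_m.\tag{10}$$

Let $P_1$ project onto the eigenvalues $h\ge-1/\tau_m$, and let $P_2=I-P_1$. For $t\le m$, use (5) forwards on $P_1$ and backwards on $P_2$:

$$x_t=P_2\Pi_{tn}^{-1}x_n-\sum_{0\le j<t}\eta_jP_1\Pi_{j+1,t}(b+\zeta_j)+\sum_{t\le j<n}\eta_jP_2\Pi_{t,j+1}^{-1}(b+\zeta_j).$$

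Each coefficient of $b+\zeta_j$ has norm at most $3\eta_j$. Also $\|x_n\|\le\tau_n$ and

$$\|P_2\Pi_{tn}^{-1}\|\le\exp\big(-(\tau_n-\tau_m)/(2\tau_m)\big)\le e^{-\iota}.$$

Now (4) and (9) give (10).

For $k=0,1,2,3$, let $n_k$ be the first index with $\tau_{n_k}\ge4(6\iota)^k/\lambda$. Then $\tau_{n_k}\le8(6\iota)^k/\lambda$, and $n_3\le N$ by (9). Define

$$\mathcal A_*=\lambda^2\sqrt\nu/\iota^6,\qquad\mathcal C=\mathcal G_+\cap\{\mathcal A\le\mathcal A_*\}.$$

On $\mathcal C$ we have $X_{n_3}^2\le\tau_{n_3}\mathcal A_*$. Two applications of (10) give

$$X_{n_2}\le C\sqrt\nu,\qquad X_{n_1}\le R_0:=C\iota^3\nu/\lambda.\tag{11}$$

**Part 2: Noise in the unstable subspace.** Let $P$ project onto the eigenvalues of $H$ that are at most $-\lambda/2$. Suppose $\|x_t\|\le R_0$. Let $v=v_{w_t}$ have eigenvalue $\lambda_t$, so that $\lambda_t\le-\lambda+R_0\le-3\lambda/4$.

Since $\|(H-\lambda_tI)v\|\le R_0$, we get $\|(I-P)v\|\le4R_0/\lambda$. Consequently

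$$|\langle v,g_{z_t}(w_t)\rangle|\le\|P\xi_t\|+(\iota\nu+2R_0)+4R_0/\lambda\le\|P\xi_t\|+\sqrt\gamma/2.$$

By CNC,

$$\mathbb E[\|P\xi_t\|^2\mid w_t]\ge\gamma/4\qquad\text{whenever }\|x_t\|\le R_0.\tag{12}$$

**Part 3: A martingale that is small on $\mathcal C$.** Let $n=n_1$ and

$$W_j=\eta_j\Pi_{0,j+1}^{-1}P,\qquad Y_t=\sum_{0\le j<n}W_jb+\sum_{0\le j<t}W_j\xi_j,\qquad V=\frac{e^{-8}\sqrt{\gamma\alpha}}{\lambda}.$$

Telescoping gives $\sum_j\|W_j\|\le\sum_j\eta_j\prod_{i=0}^j(1+\eta_i\lambda/2)^{-1}\le2/\lambda$. By (5),

$$Y_n=-\Pi_{0n}^{-1}Px_n-\sum_{j<n}W_je_j,\qquad\|\Pi_{0n}^{-1}P\|\le e^{-\iota}.$$

On $\mathcal C$, (11) and (9) therefore give

$$\|Y_n\|\le e^{-\iota}R_0+R_0^2/\lambda\le C\iota^{-3/2}V\le V/6.\tag{13}$$

Directly from its definition, $\|Y_n\|\le C\iota\nu/\lambda$ on $\mathcal G_+$, and $\|Y_n\|\le6/\lambda$ always.

**Part 4: The martingale is not small in mean.** We show that

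$$\mathbb E\|Y_n\|\ge V\Pr(\mathcal C)/3,\tag{14}$$

by a stopping argument of the kind used by Burkholder (1966). Since $\|Y_t\|$ is a submartingale, we may assume $\|Y_0\|<V$.

Let $\sigma$ be the first $t$ at which $\|Y_t\|\ge V$, or $\|x_t\|>R_0$, or $t=n_0$. The increments before $n_0$ have norm at most $8\alpha/\lambda\le V$, so $\|Y_\sigma\|\le2V$. For $j<n_0$ we have $\|\Pi_{0,j+1}\|\le e^8$. Moreover

$$\sum_{0\le j<n_0}\eta_j^2=\frac{\alpha(\tau_{n_0}^2-1)}{2+\alpha}\ge\frac{4\alpha}{\lambda^2}.$$

By (12), the conditional variances of the increments add up to at least $V^2$ on $\{\sigma=n_0\}$. Thus

$$2V\,\mathbb E\|Y_\sigma\|\ge\mathbb E\|Y_\sigma\|^2\ge V^2\Pr(\sigma=n_0),\qquad\mathbb E\|Y_\sigma\|\ge V\Pr(\|Y_\sigma\|\ge V).$$

By (11), one of these two events occurs on $\mathcal C$. Since $\mathbb E\|Y_n\|\ge\mathbb E\|Y_\sigma\|$, (14) follows.

**Part 5: Conclusion.** Let $q=1-\Pr(\mathcal C)$. Parts 3 and 4 give

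$$(1-q)V/6\le Cq\,\iota\nu/\lambda+6e^{-\iota/2}/\lambda.$$

Since $V=e^{-8}\sqrt{\delta\gamma}\,\iota^{-3/2}\nu/\lambda$, this forces $q\ge c\sqrt{\delta\gamma}\,\iota^{-5/2}$. By (9),

$$\mathbb E\mathcal A\ge(q-e^{-\iota/2})\mathcal A_*\ge c\,\iota^{-17/2}\sqrt{\delta\gamma}\,\lambda^2\sqrt\nu\ge c\sqrt\iota\,\nu^{3/2}\ge\nu^{3/2}.\qquad\square$$

### C.5 Proof of Theorem 2

Both $\mathcal A$ and the change of $f$ in a cycle are always at most $2\tau$. So Lemma 2 gives

$$\mathbb E\mathcal A/8\le\mathbb E[f(w_{-N})-f(w_N)]+58\mathcal E.$$

Summing over cycles shows that a uniformly random cycle has $\mathbb E\mathcal A\le8(\Delta/K+58\mathcal E)\le472\mathcal E$.

Suppose its checkpoint violates (2). Since $\iota\nu\le\epsilon_g$, Lemma 3 leaves three possibilities: $\mathcal G$ fails, or $\mathcal A>\nu^{3/2}$, or the hypotheses of Lemma 4 hold. Each of the last two has probability at most $\mathbb E\mathcal A/\nu^{3/2}\le944\delta/\iota$. The total failure probability is at most $\delta$.

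Finally, $T=2NK\le4\iota^5\Delta\,\delta^{-2}\nu^{-7/2}$, which is the stated bound after undoing the normalization. $\square$

## D Analysis of the Lower Bounds

Fix $\lambda\le1/2$ and $\theta\le\theta_0$, where $\theta_0$ is a small absolute constant. Put $D=\theta\lambda$ and $\beta=\theta\lambda^2$. Sections D.1–D.4 prove the following statement.

**Lemma 5.** *For any $T\le\beta^{-4}$ and any $\eta_0,\dots,\eta_{T-1}>0$ there are a smooth $f$, an unbiased oracle and a point $w_0$ such that:*

1. *$\|g_z\|\le C$, $\|\nabla^2f\|\le C\lambda$ and $\|\nabla^3f\|\le C$ everywhere;*
2. *$f(w_0)-\inf f\le C(\lambda^3+T\beta^{7/2})$;*
3. *CNC holds everywhere with constant $(\theta/30)^2$;*
4. *every SGD iterate $w_t$ with $t<T$ has $\lambda_{\min}(\nabla^2f(w_t))<-\lambda$.*

### D.1 Cold steps and ramps

Let $s_{ij}=\sum_{i\le t<j}\eta_t$ and $q_{ij}=\sum_{i\le t<j}\eta_t^2$. Let $n(i)$ be the least $n\le T$ with $s_{in}\ge2/\lambda$, if there is one. Call step $i$

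- *long* if $\eta_i>1/\lambda$;
- *cold* if $n(i)$ exists and $q_{i,n(i)}<4D^2$.

Note that $4D^2\le\beta$. By Cauchy–Schwarz, a cold step has $n(i)-i\ge\beta^{-2}$.

**Groups.** Let $a_1$ be the first cold step. Let $a_{k+1}$ be the first cold step $i$ with $q_{a_k,i}\ge3\beta$. Group $k$ consists of the cold steps $i\ge a_k$ with $q_{a_k,i}<3\beta$. We write $k(i)$ for the group of $i$. The intervals $[a_k,n(a_k))$ are disjoint, so there are at most $T\beta^2$ groups.

Let $b_k$ be the largest $n(i)$ in group $k$. Let $t_k$ be the largest $t$ with $q_{t,a_k}\ge3\beta$. For $k\ge2$ it exists and $t_k\ge a_{k-1}$. If $t_1$ does not exist, put $t_1=-1$. Then

$$q_{a_k,b_k}<4\beta,\qquad q_{t_k+1,b_k}<7\beta.$$

In particular $b_k<a_{k+2}$ whenever the latter exists. Each step therefore lies in at most three of the intervals $(t_k,b_k)$. The numbers $N_k=b_k-t_k-1$ of steps in these intervals add up to at most $3T$.

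**Ramps.** Put $l_k=2\sqrt\beta+2\beta s_{t_k+1,b_k}$. Choose a smooth non-increasing function $\phi_k$ that vanishes on $[0,\sqrt\beta]$, has slope $-\beta$ on $[2\sqrt\beta,l_k]$, and is constant beyond $l_k+\sqrt\beta$. We can arrange $|\phi_k'|\le\beta$, $|\phi_k''|\le C\sqrt\beta$ and $|\phi_k'''|\le C$.

Since $s_{t_k+1,b_k}\le\sqrt{7\beta N_k}$, the total drop of all ramps is at most

$$\sum_k\beta l_k\le C\sum_k\big(\beta^{3/2}+\beta^{7/2}N_k\big)\le CT\beta^{7/2}.\tag{15}$$

Noise will carry the iterate onto ramp $k$. Choose amplitudes $\sigma_{kt}\in[0,1]$ supported on $t_k\le t<a_k$ with $\sum_t\eta_t^2\sigma_{kt}^2=3\beta$. These supports are disjoint. Set the initial radius $\varrho_k(0)=\sqrt\beta$. If $t_1=-1$, instead set $\sigma_{1t}=0$ and $\varrho_1(0)=2\sqrt\beta$.

### D.2 The function

The variables are a vector $p_k\in\mathbb R^2$ for each group and a triple $(h_i,u_i,y_i)$ for each step $i<T$. Write $U_i=(u_i,y_i)$. A subscript $\ge i$ selects the coordinates with index at least $i$. At $w_0$ all triples vanish and $\|p_k\|=\varrho_k(0)$.

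Fix a smooth non-increasing function $\chi$ that equals 1 on $(-\infty,1]$ and vanishes exactly on $[2,\infty)$. Define the switches

$$S_i=\chi\Big(\frac{\|h_{\ge i}\|}{D}\Big)\,\chi\Big(\frac{\|p_{k(i)}\|-c_i}{D}\Big).$$

The second factor is present only for cold $i$. The numbers $c_i\ge0$ are chosen in D.3. Let

$$Q(u,y)=uy-\frac{y^2}2,\qquad\Gamma_i=\chi\Big(\frac{\|U_{\ge i}\|}{3D}\Big),\qquad\Lambda_i=\chi\Big(\frac{\|(h,U)_{\ge i}\|}{\lambda}\Big),$$

and set

$$f=\sum_k\phi_k(\|p_k\|)-\frac\lambda2\sum_i\Lambda_iy_i^2+D\sum_iS_i\Gamma_iQ(U_i).\tag{16}$$

This function is invariant under rotating any $p_k$ and under changing the sign of any triple.

**Global bounds.** Up to their prefactors, the last two sums have the form $F=\sum_i\Theta_iQ_i(U_i)$. Here the $Q_i$ are quadratic forms of bounded norm, $\|\nabla^j\Theta_i\|\le CR^{-j}$ for $j\le3$, and $\Theta_i$ is supported on $\|U_{\ge i}\|\le6R$. The scale is $R=\lambda$ in the first sum and $R=D$ in the second.

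At a given point, the indices with $\|U_{\ge i}\|\le6R$ form a tail on which $\sum\|U_i\|^2\le36R^2$. Take a unit direction with $U$-components $V_i$. By the Leibniz rule and Cauchy–Schwarz, the $j$-th directional derivative of $F$, for $0\le j\le3$, is bounded by

$$C\sum_{i\in\rm tail}\big(R^{-j}\|U_i\|^2+R^{1-j}\|U_i\|\|V_i\|+R^{2-j}\|V_i\|^2\big)\le CR^{2-j}.$$

So these two sums contribute at most $C\lambda^{3-j}$ to $\|\nabla^jf\|$.

The ramp sum is block separable. Its gradient has norm at most $\beta\sqrt{T\beta^2}\le1$, its Hessian at most $C\sqrt\beta$, and its third derivative at most $C$. With (15), this proves item 2 of Lemma 5, the derivative bounds in item 1, and $\|\nabla f\|\le C$, for any choice of the $c_i$.

### D.3 A trajectory that never escapes

Let $I_t$ be the set of $i<t$ such that no step in $[i,t)$ is long. We first study the reduced function

$$F_t=\sum_k\phi_k(\varrho_k)+\sum_{i\in I_t}\Big(-\frac\lambda2y_i^2+DS_iQ(U_i)\Big),$$

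in which $\varrho_k$ replaces $\|p_k\|$ and $h_{\ge t}=0$. We find the ratios $y_i/u_i$ by a fixed-point argument. Let $m=(m_{it})_{t\le T,\,i\in I_t}$ be any array with entries in $[0,\theta]$.

**Forward pass.** For $t=0,\dots,T-1$:

1. Set $y_i=m_{it}u_i$ for $i\in I_t$. If $t$ is cold, set $c_t=\varrho_{k(t)}(t)$.
2. With $G_{kt}=-\partial F_t/\partial\varrho_k$, put
$$\varrho_k(t+1)^2=(\varrho_k(t)+\eta_tG_{kt})^2+\eta_t^2\sigma_{kt}^2.\tag{17}$$
3. If $t$ is not long, update $h_i,u_i$ for $i\in I_t$ by a gradient step on $F_t$ of size $\eta_t$, and set $h_t=u_t=\eta_t$.

All derivatives are evaluated at the state of time $t$.

By induction, $h_i\ge\eta_i\ge u_i>0$, and $h_i$ and $\varrho_k$ never decrease. Indeed, $Q(U_i)\ge0$, each $S_i$ is non-increasing in every $h_j\ge0$ and every radius, and step 3 multiplies $u_i$ by $1-\eta_tDS_im_{it}\in(0,1]$. In particular, the value $S_i(t)$ is non-increasing in $t$.

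If $S_i>0$ then $\|h_{\ge i}\|<2D$. Hence

$$\sum_{i\in I_t:\,S_i(t)>0}u_i^2\le4D^2.\tag{18}$$

The switches therefore contribute between $0$ and $CD^2\le\beta$ to $G_{kt}$. So $|\phi_k'(\varrho_k)|\le G_{kt}\le2\beta$. Also $G_{kt}=0$ for $t\le t_k$. By (17),

$$2\sqrt\beta\le\varrho_k(t)\le2\sqrt\beta+2\beta s_{t_k+1,t}\le l_k\qquad(a_k\le t\le b_k).$$

On this interval the radius thus grows by at least $\beta\eta_t$ per step. We conclude that

$$S_i(n(i))=0\qquad\text{whenever }n(i)\text{ exists and }i\in I_{n(i)}.\tag{19}$$

For cold $i$, the radius has grown by at least $2\beta/\lambda=2D$. For other $i$, we have $\|h_{\ge i}\|^2\ge q_{i,n(i)}\ge4D^2$.

**Backward pass.** Define a new array $m'$. Put $m'_{it}=0$ if $t=T$ or $t$ is long. Otherwise put

$$m'_{it}=\frac{m'_{i,t+1}+\omega}{1+\eta_t\lambda+\omega+\omega m'_{i,t+1}},\qquad\omega=\eta_tDS_i(t)\le\eta_t\lambda\theta.\tag{20}$$

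By backward induction,

$$m'_{it}\ge0,\qquad\theta-m'_{it}\ge\frac{\theta-m'_{i,t+1}}{1+\eta_t\lambda}\ge0.\tag{21}$$

So $m\mapsto m'$ is a continuous map of a cube into itself. By Brouwer's theorem it has a fixed point. We fix such an $m$ and the resulting numbers $c_i$. Three properties follow.

**(P1) On steps that are not long, $y_i$ also follows the gradient step on $F_t$.** That step maps $(u,y)$ to
$$\big(u-\omega y,\ (1+\eta_t\lambda+\omega)y-\omega u\big).$$
Equation (20) says exactly that it maps the ratio $m_{it}$ to $m_{i,t+1}$.

**(P2) If $S_i(t)=0$, then $y_i(t)=0$.** The switch stays at zero, so (20) propagates the terminal value $0$ back to time $t$.

**(P3) $m_{i,i+1}\le(1-e^{-3})\theta$.** Let $n$ be the earliest of $n(i)$, $T$ and the first long step after $i$. Then $m_{in}=0$, by (19) and (P2) or by the terminal condition. Also $\lambda s_{in}\le3$. Now iterate (21). For long $i$ we define $m_{i,i+1}=0$.

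### D.4 The oracle and the CNC condition

Call $w$ a *state of time $t$* if the following hold:

- The radii, and up to sign the triples in $I_t$, are those computed above.
- The triples with $i\ge t$ vanish.
- The last long step $t^\circ<t$, if there is one, has $|h_{t^\circ}|=\eta_{t^\circ}$.

At such a point, the terms of (16) with index $i$ are of three kinds.

- If $i\le t^\circ$, they vanish near $w$, because $\eta_{t^\circ}>2\lambda$.
- If $S_i>0$, then $\|h_{\ge i}\|<2D$ and $\|U_{\ge i}\|<3D$. So $\Gamma_i=\Lambda_i=1$ near $w$.
- Otherwise $S_i$ vanishes at $w$ with all its derivatives, and $y_i=0$ by (P2) or because $i\ge t$. These terms have zero gradient. Their only Hessian entry is $-\lambda\Lambda_i$, in position $(y_i,y_i)$.

Thus, up to the symmetries of $f$, the gradient $\nabla f(w)$ equals that of $F_t$.

**The oracle.** Let $z$ be a uniform sign. At a point reachable at time $t<T$, define $g_z(w)=\nabla f(w)-z\,\xi(w)$, where

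$$\xi(w)=\mathbf e_{h_t}+\mathbf e_{u_t}+m_{t,t+1}\mathbf e_{y_t}+\sum_k\sigma_{kt}\frac{p_k^\perp}{\|p_k\|}.$$

Here $p_k^\perp$ is $p_k$ rotated by a right angle, and $\|\xi(w)\|\le2$. By (17), (P1) and induction, every reachable $w_t$ is a state of time $t$. The last nonzero $h$-coordinate of a state determines its time, so the oracle is a function of $w$ and $z$ alone.

At all other points let $g_z(w)=\nabla f(w)-zv_w$, with $v_w$ a measurable choice of bottom eigenvector. CNC holds there with constant 1. It remains to check items 3 and 4 of Lemma 5 at the states.

**The bottom eigenvector.** Let

$$M(S)=\begin{pmatrix}0&DS\\ DS&-\lambda-DS\end{pmatrix}.$$

The smallest eigenvalue of $M(1)$ is $-\mu\lambda$ with $1+\theta\le\mu\le1+2\theta$. Its eigenvector is proportional to $(-\theta/\mu,1)$. Since $M(S)=SM(1)+(1-S)M(0)$,

$$M(S)\succeq\big(-\mu\lambda+(1-S)D\big)I\qquad(0\le S\le1).\tag{22}$$

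We claim that $\nabla^2f(w)\succeq-\mu\lambda I$ at every state. Take a direction with component $a$ in the variables $(h,p)$ and components $V_i$ in the variables $U_i$. The ramps contribute at least $-C\sqrt\beta\|a\|^2$ to the quadratic form. An index with $S_i=0$ contributes at least $-\lambda\|V_i\|^2$. The indices with $S_i>0$ contribute

$$\sum_iV_i^\top M(S_i)V_i+2D\sum_i\langle\nabla S_i,a\rangle\langle\nabla Q(U_i),V_i\rangle+D\sum_iQ(U_i)\,a^\top\nabla^2S_i\,a.$$

By (18), the last term is at least $-CD\|a\|^2$.

The function $1-S_i$ is nonnegative and its Hessian has norm at most $C/D^2$. Hence $\|\nabla S_i\|^2\le C(1-S_i)/D^2$. By (18) and Cauchy–Schwarz, the middle term has absolute value at most

$$CD\|a\|\Big(\sum_i(1-S_i)\|V_i\|^2\Big)^{1/2}\le D\sum_i(1-S_i)\|V_i\|^2+CD\|a\|^2.$$

With (22), the whole quadratic form is at least $-\mu\lambda\sum_i\|V_i\|^2-C(\sqrt\beta+D)\|a\|^2$. For small $\theta_0$ we have $C(\sqrt\beta+D)\le\lambda$, which proves the claim.

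At a state of time $t<T$ we have $S_t=1$, so the Hessian block of $U_t$ is $M(1)$. The unit vector $v\propto-(\theta/\mu)\mathbf e_{u_t}+\mathbf e_{y_t}$ attains the bound just proved. It is therefore a bottom eigenvector of $\nabla^2f(w)$, with eigenvalue $-\mu\lambda<-\lambda$. By (P3),

$$\mathbb E\langle v,g_z(w)\rangle^2\ge\langle v,\xi(w)\rangle^2\ge\frac{(e^{-3}-2\theta)^2\theta^2}{1+\theta^2}\ge\Big(\frac\theta{30}\Big)^2.$$

This completes the proof of Lemma 5. $\square$

### D.5 Proof of Theorem 3

**(a)** Let $C_1\ge1$ bound the constants in Lemma 5. Apply the lemma with $\lambda=C_1\epsilon_h$, $\theta=30C_1\sqrt\gamma$ and step sizes $\eta_t/C_1$. Then divide the function and the oracle by $C_1$. SGD with steps $\eta_t$ on the new instance has the same iterates. The new instance has $\ell,\rho\le1$, CNC constant $\gamma$, and $\lambda_{\min}<-\epsilon_h$ at all these iterates.

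Here $\beta=30C_1^3\epsilon_*$. Suppose $\epsilon_h\le c\min\{1,L,\Delta^{1/3},\Delta^{-1}\}$ and $T\le c\Delta\epsilon_*^{-7/2}$. Then $T\le\beta^{-4}$, the gradient is $L$-Lipschitz, and the initial gap is at most $\lambda^3+T\beta^{7/2}\le\Delta$.

In (b) and (c) we use a single ramp, with $t_1=-1$ and $b_1=T$. The radius then stays on the linear part of $\phi_1$ throughout. Sections D.2–D.4 apply with no restriction on $T$, and (15) is replaced by the bound $2\beta^{3/2}+2\beta^2s_{0T}$. The final rescaling is as in (a).

**(b)** If no step is cold, no ramp is needed and the gap is at most $C\lambda^3$. Otherwise a cold step $i$ gives $2\eta/\lambda\le q_{i,n(i)}<4D^2$, so $\eta<2\beta^2/\lambda$. Assign all cold steps to the single ramp. The gap is then at most $C(\lambda^3+T\beta^4/\lambda)$. This allows every

$$T\le c\Delta\epsilon_h\epsilon_*^{-4}=c\gamma^{-1/4}\Delta\epsilon_*^{-7/2}.$$

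**(c)** No step is long. Suppose first that the times of the stochastic steps are known in advance. Keep triples only for these steps, and attach all their switches to the single ramp. Then (19) holds because the radius grows by at least $\beta\eta_t$ at every step. The radius also identifies the time. At the points where an exact step is taken, use the oracle $\nabla f-zv_w$. Retain one further triple, of index $T$ and with $S_T=\chi(|h_T|/D)$, which never receives noise. Its Hessian block is $M(1)$, so item 4 of Lemma 5 holds at every iterate. The rest of the argument is unchanged, and the gap is at most $C(\lambda^3+T\beta^2/L)$.

By (18) and (P2), the last two sums in (16) contribute at most $C\theta\beta$ to the gradient at a state. So $\beta/2\le\|\nabla f(w_t)\|\le2\beta$. Measure $g_{\rm thres}$ in the units of this unscaled instance. If $g_{\rm thres}\ge4\beta^2$, the gradient test always passes and the stochastic steps are periodic. Otherwise replace $\theta$ by $5\theta$, and the test never passes. In both cases the times are indeed known in advance. This allows every $T\le cL\Delta\epsilon_*^{-2}$. $\square$

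**Sample losses and simple eigenvalues.** Only finitely many points $\bar w$ are reachable, so for small $\varepsilon$ the bumps $\chi(\|w-\bar w\|/\varepsilon)$ have disjoint supports. Write $g_z(\bar w)=\nabla f(\bar w)-z\,\xi(\bar w)$ at these points. The smooth losses

$$f_z(w)=f(w)-z\sum_{\bar w}\langle\xi(\bar w),w-\bar w\rangle\,\chi(\|w-\bar w\|/\varepsilon)$$

have mean $f$ and gradients bounded by an absolute constant, and they reproduce the oracle at every iterate.

Likewise, subtracting $\varepsilon\sum_{\bar w}\langle v_{\bar w},w-\bar w\rangle^2\chi(\|w-\bar w\|/\varepsilon)$ from $f$ makes the smallest eigenvalue simple at every iterate. It leaves the trajectory unchanged and affects only the absolute constants. The lower bounds therefore do not rely on how ties between eigenvectors are broken along the path.
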